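# Inventory models with general backorder costs: quasiconvexity at long leadtimes without log-concave demand

Claude

*Autonomous unpublished manuscript*

**Abstract:** When each backordered unit incurs both a fixed charge and a charge per unit time, the one-step loss function need not be quasiconvex. Chen and Zheng proved quasiconvexity for several parametric demand families, and Rosling proved it for log-concave distribution functions. We show that at long leadtimes no global shape restriction is needed. Suppose that demand is integer valued or has a density, has a finite fourth moment and an eventually nonincreasing tail, and meets stated regularity conditions, chiefly at the ends of its support. Then the periodic review loss function is quasiconvex for all cost parameters once the leadtime exceeds a threshold depending only on the demand distribution. For strictly positive integer demand the end conditions are also necessary. A parallel result holds under continuous review when small demand sizes occur. For continuous review we also find exactly which costs give quasiconvexity for every demand distribution. Finally, we answer a question of Chen and Zheng: a unimodal density can fail to give quasiconvexity at every positive leadtime.

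**Keywords:** Inventory; Backorder costs; Quasiconvexity; Reversed hazard rate ordering; Local limit theorems

## 1. Introduction

A shortage often costs something when it occurs and something more for as long as it lasts. The simplest model of this charges $\pi+pt$ for a unit backordered for time $t$, along with linear holding costs at rate $h$. The resulting one-step loss function $G$ is generally not convex. Much of inventory theory, including Veinott's proof of the optimality of $(s,S)$ policies [7] and the algorithm of Zheng and Federgruen [8], asks only that $G$ be quasiconvex. It is therefore important to know which demand distributions have this consequence.

Chen and Zheng [2] showed that $G$ is quasiconvex for all costs exactly when a ratio of two leadtime demand distribution functions is nondecreasing. They verified this for gamma, Poisson, binomial and negative binomial demand. They also gave a bimodal counterexample and asked whether unimodality suffices. Rosling [5] treated more general cost rates and showed that a log-concave demand distribution function suffices. Adrián, Badía and Sangüesa [1] extended his models to random leadtimes, and Sangüesa [6] unified the continuous and discrete versions of the log-concavity argument. Log-concavity restricts the distribution over its whole range. For instance, it excludes every histogram with an empty interior cell.

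Our main result, Theorem 1, removes this global restriction at long leadtimes. Under conditions (A)–(C) of Section 2, the periodic review loss function is quasiconvex for all costs and all leadtimes $L\ge L_0$. The conditions ask for a finite fourth moment, an eventually nonincreasing tail, regular ends of the support and, for densities, a form of bounded variation. They allow many modes, gaps in the support and power tails. They hold for:

- every histogram density with finitely many cells;
- every finite mixture of gamma and Weibull densities;
- every finite mixture of Poisson and negative binomial distributions;
- every bounded integer demand that can equal both 0 and 1.

The threshold $L_0$ does not depend on the costs. The central limit theorem alone cannot give this, because suitable costs detect a decrease of the ratio however far out in a tail it occurs. Our proof gives no numerical value for $L_0$, so at short leadtimes the earlier results remain the ones to use.

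The closest probabilistic work is that of Odlyzko and Richmond [3]. They proved that high convolution powers of a distribution on $\{0,\dots,d\}$ are log-concave if $0,1,d-1,d$ all have positive probability. That special case of Theorem 1 follows from their result, and we borrow their method of exponential tilting. In general, however, the leadtime demand in Theorem 1 need not have a log-concave distribution function for any $L$, and it need not have exponential moments. The main new step is a direct comparison of successive convolution powers over the entire right tail.

Section 2 proves the periodic review theorem. Section 3 extends it to continuous review and identifies the distribution-free range of costs there. Section 4 shows that the end conditions are necessary for positive integer demand. Section 5 settles the question about unimodality.

## 2. Periodic review model

We recall the model and state our conditions. We then treat inventory positions below and above the central range of leadtime demand separately.

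Demands in different periods are independent copies of a nonconstant variable $D\ge0$ with finite mean $\mu$. Either $D$ is integer valued with probability function $\phi$ (the *integer case*), or it has a density $\phi$ (the *density case*). In the integer case integrals are sums. Superscripts on densities denote convolution powers. Let $D^n$ be the demand over $n$ periods and $\Phi^n$ its distribution function.

With leadtime $L$, the loss function of [2] is, up to a positive factor,
$$G(y)=E\big[h(y-D^{L+1})^++(p+\pi)(y-D^{L+1})^--\pi(y-D^L)^-\big].$$
Its right derivative is
$$G'(y)=-p+(h+p+\pi)\Phi^{L+1}(y)-\pi\Phi^L(y).\tag{1}$$
Put $R=\Phi^{L+1}/\Phi^L$, with $0/0=0$. "For all costs" means for all $h,p,\pi\ge0$.

**Lemma 1** (Chen and Zheng [2, Lemma 1 and Section 4]). *$G$ is quasiconvex for all costs if and only if $R$ is nondecreasing.*

Let $\alpha$ and $\omega\le\infty$ be the lower and upper ends of the support of $D$. Our conditions are as follows.

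**(A)** The fourth moment of $D$ is finite, and $\phi$ is nonincreasing on some interval $[m,\infty)$.

**(B)** In the integer case, $\phi(\alpha+1)>0$. In the density case, $\phi(\alpha+x)=x^{\kappa-1}v(x)$ for $x>0$, where $\kappa>0$, $v$ has bounded variation on $(0,\infty)$, and $v(0+)>0$.

**(C)** This applies only if $\omega<\infty$. In the integer case, $\phi^{j+1}(j\omega)>0$ for some integer $j\ge0$. In the density case, $\phi$ is monotone on some interval $(\omega',\omega)$.

Condition (A) is automatic for bounded demand. We take $m$ to be an integer with $m\ge\alpha+2$, and with $m>\omega$ if $\omega<\infty$. The letters $c,C$ denote positive constants, independent of $L$ and $y$, that may change from line to line.

We need the classical Fourier proof of the local limit theorem (see Petrov [4]), with derivatives. In the density case, let $\partial$ be the derivative and $\Theta=\infty$. In the integer case, let $\partial$ be the forward difference and $\Theta$ half the period of $e^{i\theta}$.

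**Lemma 2.** *Let $Y_L$ have density $f_L$, and let $(Y_L-y_L)/s_L$ converge in law to a variable with density $g$. In the integer case assume $s_L\to\infty$. Suppose that the characteristic functions $\xi_L$ of the normalized variables satisfy*
$$\lim_{A\to\infty}\limsup_{L\to\infty}\int_{A<|u|<\Theta s_L}u^2|\xi_L(u)|\,du=0.\tag{2}$$
*Then $s_L^{k+1}\partial^kf_L(y)-g^{(k)}((y-y_L)/s_L)\to0$ uniformly in $y$, for $k=0,1,2$.*

**Proof.** Apply Fourier inversion. The operator $s_L\partial$ multiplies the integrand by $-iu$ or by $s_L(e^{-iu/s_L}-1)$. The latter is at most $|u|$ in modulus and tends to $-iu$. Dominated convergence handles $|u|\le A$, and (2) handles the rest. □

One more estimate is needed in the density case. Put $\gamma=\min(\kappa,1)$. Suppose that, for all $0<\delta\le1$, a density on $(\alpha,\infty)$ has mass at most $V\delta^\gamma$ below $\alpha+\delta$ and total variation at most $V\delta^{\gamma-1}$ above that point. Splitting at $\delta=1/|\theta|$ and integrating by parts shows that its characteristic function $\chi$ satisfies
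$$|\chi(\theta)|\le3V|\theta|^{-\gamma},\qquad|\theta|\ge1.\tag{3}$$

**Lemma 3.** *Assume (A) and (B), and fix $K\ge0$. For all large $L$, $\Phi^L$ is log-concave on $(-\infty,\mu L+K\sqrt L\,]$.*

**Proof.** By translation, take $\alpha=0$. Consider any sequence of pairs $(L,y)$ with $L\to\infty$ and $0<y\le\mu L+K\sqrt L$. It suffices to find a subsequence along which the second derivative, or the central second difference, of $\log\Phi^L$ at $y$ is negative.

In the integer case, for fixed $k\ge0$, the quotient $\Phi^L(k)/\phi(0)^L$ is a polynomial in $L$ of degree $k$, and
$$\Phi^L(k)\sim\frac{\phi(0)^L}{k!}\left(\frac{L\phi(1)}{\phi(0)}\right)^k.\tag{4}$$
The right side is strictly log-concave in $k$. So in the integer case we may assume $y\to\infty$.

For $t>0$, let $X_t$ have density proportional to $e^{-tx}\phi(x)$. Its mean decreases continuously from $\mu$ to 0. Choose $t\ge L^{-1/2}$ with $LEX_t=y$ if this is possible, and take $t=L^{-1/2}$ otherwise. Let $S$ be the sum of $L$ independent copies of $X_t$, and let $s^2=\operatorname{Var}S$. Pass to a subsequence on which $t$ converges in $[0,\infty]$. We claim that $(S-ES)/s$ is asymptotically standard normal and satisfies (2).

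*Case 1: $t$ has a finite limit.* Then $X_t$ converges in total variation, with its first three moments, to a nondegenerate law. This gives asymptotic normality, and $|\chi(\theta)|\le e^{-c\theta^2}$ on a fixed neighborhood of 0, where $\chi$ is the characteristic function of $X_t$. The limit law has a density or charges both 0 and 1. Hence $|\chi|\le1-c$ on the rest of $|\theta|<\Theta$. In the density case, (3) also holds with a fixed $V$. These bounds imply (2), since $s$ is of order $\sqrt L$.

*Case 2: $t\to\infty$, density case.* The density of $tX_t$ is proportional to $x^{\kappa-1}e^{-x}v(x/t)$. It converges in total variation, with all moments, to a gamma density, and it satisfies (3) with a fixed $V$. The argument of Case 1 therefore applies to $tX_t$.

*Case 3: $t\to\infty$, integer case.* The probability $P(X_t=1)$ and the first three moments of $X_t$ are all asymptotic to $e^{-t}\phi(1)/\phi(0)$. Thus $s^2\sim y\to\infty$, and Lyapunov's condition holds. Moreover,
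$$|\chi(\theta)|^2\le1-2P(X_t=0)P(X_t=1)(1-\cos\theta).$$
Hence $|\chi(\theta)|^L\le e^{-cs^2\theta^2}$ for $|\theta|<\Theta$, which gives (2).

In all three cases $ts\ge c$. Also $(y-ES)/s$ is bounded: either $y=ES$, or $t=L^{-1/2}$ and $\mu L-C\sqrt L\le ES\le y$.

Let $W$ be independent of $S$, with density proportional to $e^{-tx}$ on $x\ge0$. The density $f$ of $S+W$ is then proportional to $e^{-tx}\Phi^L(x)$. Along a further subsequence, $W/s$ converges in law to an exponential variable with mean $\beta\in[0,\infty)$. Adding $W$ preserves (2), so Lemma 2 applies to $S+W$.

If $\beta=0$, the limit density $g$ is normal. Otherwise it is proportional to $e^{-z/\beta}\mathcal N(z-1/\beta)$, where $\mathcal N$ is the standard normal distribution function. In either event $gg''-(g')^2<0$ everywhere. Therefore $f\,\partial^2f-(\partial f)^2$ is eventually negative at $y$, and in the integer case also at $y-1$, where it equals $f(y-1)f(y+1)-f(y)^2$. Since $\log f$ and $\log\Phi^L$ differ by an affine function, the proof is complete. □

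To the right of this range we will show that $\phi^{L+1}\ge\phi^L$. The next lemma reduces this to a statement about demands much smaller than $\sqrt L$. Its error is relative rather than absolute, so it remains useful arbitrarily far out.

**Lemma 4.** *Assume (A) and $\omega=\infty$, and fix $\eta\in(0,1)$. For each large $L$ we can write $\phi=a+b$ with $a,b\ge0$ so that the following hold, where $M$ is the upper end of the support of $a$ and $\varepsilon=\int b$.*

*(i) $a=\phi$ on $[0,m+1]$, and $a$ is nonincreasing on $[m,\infty)$.*

*(ii) $M\to\infty$, $M\le CL^{7/15}$ and $\varepsilon\le CL^{-28/15}$.*

*(iii) $a\ge L^{-4}$ on $[m,(1-\eta/2)M)$.*

*(iv) $\phi^{L+1}-\phi^L\ge(1-1/L)a^{L+1}-a^L$.*

**Proof.** Condition (A) gives $\phi(x)\le Cx^{-5}$ for $x\ge2m$. For $u\ge m$ and $x>0$, it also gives $P(D>u)\le x\phi(u)+Cx^{-4}$. Taking $x=\phi(u)^{-1/5}$ yields
$$P(D>u)\le C\phi(u)^{4/5},\qquad u\ge m.\tag{5}$$

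For $i=0,\dots,L$, put
$$\ell_i=(1+i/L)L^{-7/3},\qquad M_i=\sup\{x:\phi(x)>\ell_i\}.$$
All the $M_i$ lie between 1 and $CL^{7/15}$, and they tend to infinity. For large $L$, some $i<L$ must therefore satisfy $M_{i+1}\ge(1-\eta/2)M_i$. Fix such an $i$, put $\ell=\ell_i$ and $m'=2m+2$, and define
$$b(x)=\min\{\phi(x),\ell\}\,1(x\ge m').$$
Then $M=M_i$ and $\varepsilon\le C\ell^{4/5}$, so (i) and (ii) hold. On $[m',M_{i+1})$ we have $a\ge\ell_{i+1}-\ell_i=L^{-10/3}$, which with (i) gives (iii).

To prove (iv), we first show that, with $\delta=CL^{-1/15}$,
$$b-a*b\le\frac{\delta}{L}\,b+\frac{\delta}{L^2}\,a*a.\tag{6}$$
Only points $x=m'+u$ with $u\ge0$ need checking. Since $b(x-d)\ge b(x)$ for $0\le d\le u$,
$$b(x)-a*b(x)\le\big(\varepsilon+P(D>u)\big)b(x).$$
This proves (6) when $P(D>u)\le L^{-16/15}$. Suppose instead that $P(D>u)>L^{-16/15}$. It is enough to show that
$$a*a(x)\ge cL^{-4/15}P(D>u),\tag{7}$$
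because then $P(D>u)b(x)\le CL^{-31/15}a*a(x)$.

If $u\le m+1$, restricting the convolution to $d\in[m,m+1]$ gives $a*a(x)\ge c$, and (7) follows. If $u>m+1$, then (5) gives
$$\phi(u)\ge cL^{-4/15}P(D>u)\ge cL^{-4/3}\ge2\ell.$$
Restricting the convolution to $d\in[m',m'+1]$ now gives $a*a(x)\ge ca(u)\ge c\phi(u)/2$. This proves (7), and hence (6).

Now expand $\phi^L=\sum_kA_k$ and $\phi^{L+1}=\sum_kB_k$, where
$$A_k=\binom Lk a^{L-k}*b^k,\qquad B_k=\binom{L+1}k a^{L+1-k}*b^k.$$
For $1\le k\le L$, convolve (6) with $\binom Lk a^{L-k}*b^{k-1}$. Using $\binom Lk\le L\binom{L+1}{k-1}$, we obtain
$$\Big(1-\frac\delta L\Big)A_k\le\Big(1-\frac k{L+1}\Big)B_k+\frac\delta LB_{k-1}.$$
Summing over $k$ gives
$$\Big(1-\frac\delta L\Big)\sum_{k\ge1}A_k\le\Big(1-\frac1{L+1}+\frac\delta L\Big)\sum_{k\ge1}B_k+\frac\delta LB_0.$$
Since $\delta\to0$, for large $L$ we have $\sum_{k\ge1}A_k\le\sum_{k\ge1}B_k+B_0/L$. This is (iv). □

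When $\omega<\infty$, we simply put $a=\phi$, $M=\omega$ and $\varepsilon=0$. Statements (i) and (iv) remain true.

**Lemma 5.** *Assume (A)–(C). There are $\eta$ and $K$ such that, for all large $L$,*
$$a^L(y)\le(1-1/L)\,a^{L+1}(y)\qquad\text{for all }y\ge\mu L+K\sqrt L.\tag{8}$$

**Proof.** *Step 1: the range $y\ge(1-\eta)LM$.* For $\vartheta\in(0,1]$, call $x$ *low* if $x\le(1-\vartheta)M$. Let $a_0$ be the restriction of $a$ to low points, and let $a_1=a-a_0$. We claim that there are $\vartheta$, $c_0>0$ and an integer $j\ge0$, depending only on $\phi$, such that for large $L$
$$c_0\,a_1^j\le a_0*a^j.\tag{9}$$

- If $\omega=\infty$, take $\vartheta=1/2$ and $j=1$. Then (9) follows from $a(x-d)\ge a(x)$ for $x>M/2$ and $d\in[m,m+1]$.
- In the bounded integer case, take $\vartheta=1/\omega$ and $j$ from (C). Then $a_1^j$ is concentrated at $j\omega$. By (C), this point is a sum of $j+1$ points of the support, and at least one of them is low.
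- In the bounded density case, (B) and (C) let us choose $\vartheta$ so that $(1-2\vartheta)\omega>\alpha$ and $\phi(x')\ge c\phi(x)$ whenever $(1-2\vartheta)\omega\le x'\le x<\omega$. Take $j\ge1/\vartheta$. Subtracting $d/j$ from each of $j$ coordinates gives $a^j(x-d)\ge c^ja_1^j(x)$ for $0\le d\le\omega$. Integrating against $a_0(d)$ gives (9).

Suppose that $L$ or $L+1$ numbers in $[0,M]$ sum to $y\ge(1-\eta)LM$, where $L\ge1/\eta$. Then the fraction of them that are low is at most $2\eta/\vartheta$. By the symmetry of the convolution integrals,
$$a_1^j*a^{L-j}(y)\ge(1-2j\eta/\vartheta)\,a^L(y),\qquad a_0*a^L(y)\le(2\eta/\vartheta)\,a^{L+1}(y).$$
Convolve (9) with $a^{L-j}$ and use these two bounds. For a sufficiently small $\eta$, which we now fix, the result is $a^L(y)\le a^{L+1}(y)/2$.

It remains to prove that the inequality in (8) eventually holds along any sequence with
$$L\to\infty,\qquad(y-\mu L)/\sqrt L\to\infty,\qquad y<(1-\eta)LM.$$

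*Step 2: tilting.* Let $Z(t)=\int e^{tx}a(x)$ and $\nu(t)=Z'(t)/Z(t)$. The function $\nu$ increases to $M$, and $c\le\nu(0)\le\mu/(1-\varepsilon)$. Hence $L\nu(t)=y$ for some $t>0$.

If $\omega<\infty$, this $t$ is bounded, because $\nu(t)\le(1-\eta)\omega$. If $\omega=\infty$, Lemma 4(iii) gives
$$t\big((1-\eta/2)M-2\big)-4\log L\le\log Z(t)\le t\nu(t)\le t(1-\eta)M.$$
Since $M\to\infty$, we get $t=o(\log L)$. In both cases $e^t=L^{o(1)}$.

Let $X$ have density $f(x)=e^{tx}a(x)/Z(t)$ and characteristic function $\chi$. Put $s^2=L\operatorname{Var}X$.

*Step 3: a local limit theorem for $f^L$.* We use the standard device of extracting a uniform component. In the integer case, let $U$ be uniform on $\{0,1\}$ and $J=\{\alpha\}$. In the density case, choose $u_0\le1/3$ with $\phi\ge c$ on $[\alpha+u_0,\alpha+3u_0]$. Then let $U$ be uniform on $[0,u_0]$ and $J=[\alpha+u_0,\alpha+2u_0]$. Define
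$$q_1(x)=\frac{c\,1(x\in J)}{Z(t)},\qquad q_2(x)=e^{-t}f(x+1)\,1(x\ge m).$$
Both satisfy $Eq_i(x-U)\le f(x)$: the first by (B), the second by the monotonicity of $a$. Their masses are at least $ce^{-(m+1)t}P(X\le m+1)$ and $e^{-t}P(X\ge m+1)$, respectively. One of them therefore has mass $\zeta\ge ce^{-(m+1)t}=L^{-o(1)}$. It follows that
$$s^2\ge c\zeta L,\qquad|\chi(\theta)|\le1-c\zeta\min(\theta^2,1)\quad\text{for }|\theta|<\Theta.\tag{10}$$
In particular $s/M\to\infty$, so the sum of $L$ copies of $X$ is asymptotically normal.

We now check (2). For $|\theta|\le1/M$, and $X'$ an independent copy of $X$,
$$|\chi(\theta)|^2=E\cos\theta(X-X')\le1-\tfrac23\theta^2\operatorname{Var}X.$$
Thus $|\chi(\theta)|^L\le e^{-s^2\theta^2/3}$ in this range. For $1/M<|\theta|<\Theta$, (10) gives
$$|\chi(\theta)|^{L/2}\le\exp(-L^{1/15-o(1)}).$$
It is therefore enough that $s^3\int_{|\theta|<\Theta}\theta^2|\chi|^{L/2}d\theta$ grow at most polynomially in $L$. As $s\le M\sqrt L$, this is clear in the integer case.

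In the density case, the upward variation of $f$ on $[m,\infty)$ is at most $t\int f=t$, because $a$ is nonincreasing there. Together with (B) and $Z(t)\ge1/2$, this gives (3) with $V\le Ce^{Ct}$. The required bound follows from $|\chi|^{L/2}\le|\chi|^{4/\gamma}$.

Lemma 2 now yields $f^L(y)\ge c/s$ and $\sup|\partial f^L|\le C/s^2$. Consequently
$$\frac{a^{L+1}(y)}{a^L(y)}=Z(t)\,\frac{Ef^L(y-X)}{f^L(y)}\ge Z(t)\Big(1-\frac{C\nu(t)}s\Big),\tag{11}$$
where $\nu(t)/s\le M/s\to0$.

*Step 4: comparing the two factors in (11).* Put $\tau=\min(t,1/M)$. Since $\nu'\le M\nu$, we have $\nu\ge\nu(t)/e$ on $[t-\tau,t]$. Hence $\log Z(t)\ge\tau\nu(t)/e-2\varepsilon$, and
$$\log\frac{a^{L+1}(y)}{a^L(y)}\ge\nu(t)\Big(\frac\tau e-\frac Cs\Big)-2\varepsilon.\tag{12}$$

We claim that $\tau\sqrt L\to\infty$ and $\tau s\to\infty$. This is clear when $\tau=1/M$. When $\tau=t<1/M$, the tilted variance $\nu'$ is bounded on $[0,t]$ by a constant, because $e^{tM}\le e$. Thus $Ct\ge y/L-\mu/(1-\varepsilon)$, so $t\sqrt L\to\infty$. Also $t$ is bounded, so $s\ge c\sqrt L$ by (10). This proves the claim.

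The right side of (12) is therefore eventually at least $L^{-1/2}$, which implies (8). □

**Theorem 1.** *In the periodic review model, assume (A)–(C). There is an $L_0$, depending only on the demand distribution, such that $G$ is quasiconvex for all costs whenever $L\ge L_0$.*

**Proof.** Take $K$ from Lemma 5. By Lemma 3, $\Phi^L$ is log-concave up to $\mu L+(K+1)\sqrt L$ when $L$ is large. On this range $\Phi^L(y-d)/\Phi^L(y)$ is nondecreasing in $y$ for each $d\ge0$. So is its average
$$R(y)=E\big[\Phi^L(y-D)/\Phi^L(y)\big].$$
This is the usual log-concavity argument (see [5, 6]), applied on a half-line.

For $y\ge\mu L+K\sqrt L$, Lemmas 4(iv) and 5 give $\phi^{L+1}(y)\ge\phi^L(y)$. Recall that $R\le1$. In the density case,
$$R'=\frac{\phi^{L+1}-R\phi^L}{\Phi^L}\ge0.$$
In the integer case we use instead
$$R(y)-R(y-1)=\frac{\phi^{L+1}(y)-R(y-1)\phi^L(y)}{\Phi^L(y)}.\tag{13}$$
Thus $R$ is nondecreasing everywhere, and Lemma 1 applies. □

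**Note.** If the support of $D$ is $\{0,1,3\}$, then $\phi^L(3L-1)=0<\phi^L(3L)$. So $\Phi^L$ is not log-concave for any $L\ge1$, although Theorem 1 applies. The theorem therefore cannot be obtained by applying the log-concavity criterion to leadtime demand.

## 3. Continuous review model

We now carry Theorem 1 over to compound Poisson demand, and then determine when no assumption on the demand sizes is needed.

Customers arrive at rate $\lambda$, their demand sizes are independent copies of $D$, and the leadtime is $T>0$. Let $N$ be the number of customers in a leadtime, let $w_n=P(N=n)$, and let $S$ be their total demand. Put
$$\Psi_1=\sum_{n\ge0}w_n\Phi^n,\qquad\Psi_2=\sum_{n\ge0}w_n\Phi^{n+1}.$$
By [2, Eq. (6)], the loss function satisfies
$$\lambda G'(y)=-p+\lambda\pi\Psi_2(y)-(\lambda\pi-h-p)\Psi_1(y).\tag{14}$$
It is convex if $h+p\ge\lambda\pi$. Otherwise (14) has the form (1). Hence $G$ is quasiconvex for all costs if and only if $\hat R=\Psi_2/\Psi_1$ is nondecreasing [2, Theorem 2 and Lemma 3]. Since $\lambda Tw_{n-1}=nw_n$,
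$$\lambda T\hat R(y)=\bar n(y):=E[N\mid S\le y],\qquad y\ge0.\tag{15}$$

Theorem 1 controls the terms with many customers. The next lemma helps with the others.

**Lemma 6.** *Assume (A), and put $H=2\max(m,\mu)$. Then $\phi^{n+1}(y)\ge\phi^n(y)$ for $n\ge1$ and $y\ge Hn(n+1)$.*

**Proof.** For $x\ge2m$ we have $\phi^2(x)\ge2\phi(x)P(D<x/2)$. By Markov's inequality, $x\phi^2(x)/2\ge(x-H)\phi(x)$. This last inequality is trivial for $x<2m$. Convolve it with $\phi^{n-1}$. By symmetry of the summands, the result is
$$\frac{y}{n+1}\,\phi^{n+1}(y)\ge\Big(\frac yn-H\Big)\phi^n(y),$$
and the lemma follows. □

**Theorem 2.** *In the continuous review model, assume either that $D$ is integer valued with (A) and $\phi(1)>0$, or that $D$ has a density with (A)–(C) and $\alpha=0$. There is a $\Lambda_0$, depending only on the distribution of $D$, such that $G$ is quasiconvex for all costs whenever $\lambda T\ge\Lambda_0$.*

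**Proof.** In the integer case, add customers of size zero at rate $\lambda$. This replaces $\hat R$ by $(1+\hat R)/2$ on $y\ge0$, so we may assume $\phi(0)>0$. In both cases we then have $\alpha=0$ and (A)–(C).

For $y>0$, put $r_n(y)=\phi^n(y)/\Phi^n(y)$, with $r_0(y)=0$. In the density case, statements about $y$ below are needed only almost everywhere. The derivative of $\bar n$, or the difference $\bar n(y)-\bar n(y-1)$, is a positive multiple of
$$\sum_nw_n\Phi^n(y)\,\big(n-\bar n(y)\big)\big(r_n(y)-r_k(y)\big).\tag{16}$$
The value of (16) does not depend on $k$. We take $k=\lfloor\bar n(y)\rfloor$ and show that every term is nonnegative.

By Theorem 1 and Lemma 1, there is an $n_0\ge1$ such that $r_n(y)$ is nondecreasing in $n\ge n_0$ for all $y>0$. By Lemma 6 and $\Phi^{n+1}\le\Phi^n$, it is nondecreasing in all $n\ge0$ when $y\ge y_1:=Hn_0(n_0+1)$. In the density case, (B) gives $r_n(y)\sim n\kappa/y$ as $y\downarrow0$ for each $n\ge1$. So the whole sequence is also nondecreasing for $y$ below some $y_0>0$. In the integer case put $y_0=1$. Only the range $y_0\le y\le y_1$ remains.

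We claim that for some $n_1\ge n_0$,
$$r_n(y)\le r_{n_1}(y)\qquad\text{for all }n<n_0\text{ and }y_0\le y\le y_1.\tag{17}$$
In the integer case this holds because $r_n(y)<1$, while $r_n(y)\to1$ as $n\to\infty$ by (4).

In the density case, $\phi(x)\le Cx^{\kappa-1}$. Hence each $r_n$ is bounded on $[y_0,y_1]$, and $\Phi^n(y_1)\le C^n/\Gamma(n\kappa+1)$. Since $\Phi^n(\mu n)\to1/2$, Lemma 3 gives, for large $n$ and $0<y\le y_1$,
$$r_n(y)\ge\frac{\log\Phi^n(\mu n)-\log\Phi^n(y_1)}{\mu n}\longrightarrow\infty.$$
This proves (17).

Finally, for $y\ge y_0$,
$$P(N<2n_1\mid S\le y)\le\frac{\sum_{n<2n_1}w_n}{w_{2n_1}\Phi^{2n_1}(y_0)}.$$
The right side is at most $1/2$ when $\lambda T$ is large, and then $k\ge n_1$. By (17) and the choice of $n_0$, we have $r_n\le r_k$ for $n\le k$ and $r_n\ge r_k$ for $n>k$. Every term of (16) is therefore nonnegative. □

The next theorem replaces the sufficient condition $h+p\ge\lambda\pi$ of [2] by the exact condition for distribution-free quasiconvexity.

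**Theorem 3.** *Fix $\lambda,T,h>0$ and $p,\pi\ge0$. The continuous review loss function is quasiconvex for every nonnegative demand size distribution with finite mean if and only if*
$$h+p\ge\pi(\lambda-1/T).$$
*In particular, this always holds when $\lambda T\le1$.*

**Proof.** Rewrite (14) as
$$\lambda G'=-p+\sum_{n\ge0}c_n\Phi^n,\qquad c_n=w_n(h+p-\lambda\pi+n\pi/T).$$
Under the stated condition, $c_n\ge0$ for all $n\ge1$. Then $G$ is convex on $[0,\infty)$ and nonincreasing on $(-\infty,0]$, so it is quasiconvex.

If the condition fails, then $c_0<0$ and $c_1<0$. Let $D$ equal $z>0$ with probability $\varepsilon$, and be standard exponential otherwise. Write $F_n$ for the distribution function of a sum of $n$ standard exponentials, and put
$$g(z)=-p+\sum_nc_n(1-\varepsilon)^nF_n(z).$$
Then $\lambda G'(z-)=g(z)$ and $\lambda G'(z)=g(z)+c_1\varepsilon$. The function $g$ is continuous, with $g(0+)<0$. Since $\sum c_n=h+p$, we have $g(\infty)>0$ for small $\varepsilon$. Choose $z$ with $0<g(z)<|c_1|\varepsilon$. Then $G$ has a strict local maximum at $z$. □

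## 4. Discrete demand models

We return to periodic review. For integer demand with $\phi(0)\phi(1)>0$, conditions (B) and (C) hold automatically, the latter with $j=0$. So (A) alone gives the conclusion of Theorem 1. When demand is strictly positive, the end conditions give a complete classification within (A).

**Theorem 4.** *Let $D$ be nonconstant, take positive integer values with greatest common divisor 1, and satisfy (A). If (B) and (C) hold, then $G$ is quasiconvex for all costs at every sufficiently large $L$. If either fails, then at every sufficiently large $L$ there are costs for which $G$ is not quasiconvex.*

**Proof.** The first assertion is Theorem 1. For the second, by (13) it suffices to find a $y$ with
$$\phi^L(y)>0,\qquad\phi^{L+1}(y)=0,\qquad\Phi^{L+1}(y-1)>0.$$
If (C) fails, $y=L\omega$ works as soon as $L\omega>(L+1)\alpha$.

Suppose that (B) fails. Let $\Sigma$ be the set of finite sums of numbers $x-\alpha$ with $\phi(x)>0$. Then $1\notin\Sigma$. By the assumption on the greatest common divisor, $\Sigma$ contains a positive integer congruent to 1 modulo $\alpha$. Descending from that integer to 1 in steps of $\alpha$, we find a $u\ge1$ with $u\notin\Sigma$ and $u+\alpha\in\Sigma$. The point $y=(L+1)\alpha+u$ then works for all $L\ge u+\alpha$. □

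**Note.** The monotone tail in (A) cannot simply be dropped. Let the support consist of 0 and all the factorials, with $\phi(0)<1/2$ and probabilities that decay as fast as we like. Fix $L\ge1$. At $y=k!$ with $k>L+1$,
$$\phi^{L+1}(y)/\phi^L(y)=\phi(0)(L+1)/L<1,$$
whereas $R(y-1)\to1$ as $k\to\infty$. By (13), $R$ is not monotone for any $L\ge1$. We do not claim that the fourth moment is necessary, and we have not classified the case $\phi(0)>0=\phi(1)$.

## 5. Unimodal demand

We can now answer the question raised in [2, Section 4]. Unimodality is not sufficient at any given positive leadtime under periodic review. For each integer demand with a finite fourth moment, it becomes sufficient as the leadtime grows.

**Theorem 5.** *In the periodic review model:*

*(a) There is a bounded unimodal density on $(0,1]$ such that, for every $L\ge1$, $G$ fails to be quasiconvex for some costs.*

*(b) For every $L\ge1$ there is a unimodal distribution on $\{0,\dots,4\}$ for which $G$ fails to be quasiconvex for some costs.*

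*(c) For every unimodal distribution on the nonnegative integers with finite fourth moment, $G$ is quasiconvex for all costs at every sufficiently large $L$.*

*In the continuous review model:*

*(d) Whenever $\lambda T\ge2$, there is a unimodal density for which $G$ fails to be quasiconvex for some costs.*

**Proof.** (a) Put $x_k=1/k!$, and let $\phi=c/k!$ on $(x_{k+1},x_k]$ for $k\ge1$, where $c$ is the normalizing constant. This density is bounded and nondecreasing on $(0,1]$.

Measure lengths in units of $x_k$ and heights in units of $c/k!$, where $k\ge2$. On $(0,1]$ the rescaled density is at most 1 and tends to 1 as $k\to\infty$. On $(1,5/4]$ it equals $k$. In a sum that is at most $5/4$, at most one term exceeds 1. Hence, with $e_k=cx_k/k!$ and $n\ge1$ fixed,
$$\Phi^n(x_k)\sim\frac{e_k^n}{n!},\qquad\Phi^n(5x_k/4)\sim\frac{nk\,e_k^n}{4^n\,n!}.$$
Thus $R(x_k)\sim e_k/(L+1)$ and $R(5x_k/4)\sim e_k/(4L)$. Since $4L>L+1$, $R$ is not nondecreasing, and Lemma 1 applies.

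(b) Let $\phi(0)=\dots=\phi(3)=q$ and $\phi(4)=1-4q$. Then $\Phi^n(3)=\binom{n+3}3q^n$, and $\phi^n(4)\sim nq^{n-1}$ as $q\to0$. Therefore
$$R(3)=q\,\frac{L+4}{L+1},\qquad\frac{\phi^{L+1}(4)}{\phi^L(4)}\sim q\,\frac{L+1}L.$$
Since $(L+1)^2<L(L+4)$, (13) gives $R(4)<R(3)$ for small $q$. For example, $L=1$ and $q=0.05$ give $R(3)=0.125$ and $R(4)=0.1125$.

(c) For constant demand, $R$ is clearly nondecreasing. Otherwise the support is an interval of at least two integers, so (A) and (B) hold. If $\omega<\infty$, then $\omega$ copies of $\omega-1$ sum to $(\omega-1)\omega$. This gives (C) with $j=\omega-1$, and Theorem 1 applies.

(d) Put $q=1.8/(\lambda T)<1$. Let $\phi=q$ on $[0,1]$ and $\phi=(1-q)/\delta$ on $(1,1+\delta]$. Given $S\le1$, the probability that $N=n$ is proportional to $1.8^n/(n!)^2$. Since
$$\sum_{n\ge0}(n-1)\frac{1.8^n}{(n!)^2}>-1+0.81+0.324>0,$$
we have $\bar n(1)>1$. As $\delta\to0$, the difference $\Phi^n(1+\delta)-\Phi^n(1)$ equals $1-q$ for $n=1$ and tends to 0 for every other $n$. So $\bar n(1+\delta)$ tends to a proper weighted average of $\bar n(1)$ and 1. For small $\delta$ it is less than $\bar n(1)$, and by (15) $\hat R$ is not nondecreasing. □

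**Note.** The density in (a) satisfies (A) and (C), so (B) cannot be omitted from Theorem 1 in the density case either. The distributions in (b) and (d) satisfy (A)–(C). Hence the thresholds $L_0$ and $\Lambda_0$ must depend on the demand distribution, even within the unimodal class.

## References

[1] Adrián, D., Badía, F.G., and Sangüesa, C., "Inventory models with nonlinear costs and random lead times: a general framework and some generalizations using reliability techniques", *TOP* (2025), doi:10.1007/s11750-025-00707-0.

[2] Chen, F., and Zheng, Y.S., "Inventory models with general backorder costs", *European Journal of Operational Research* 65 (1993) 175–186.

[3] Odlyzko, A.M., and Richmond, L.B., "On the unimodality of high convolutions of discrete distributions", *Annals of Probability* 13 (1985) 299–306.

[4] Petrov, V.V., *Sums of Independent Random Variables*, Springer, Berlin, 1975.

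[5] Rosling, K., "Inventory cost rate functions with nonlinear shortage costs", *Operations Research* 50 (2002) 1007–1017.

[6] Sangüesa, C., "A new characterization of the hazard rate and reversed hazard rate orders with applications", arXiv:2609.39510, 2026.

[7] Veinott, A., "On the optimality of (s, S) inventory policies: New conditions and a new proof", *SIAM Journal on Applied Mathematics* 14 (1966) 1067–1083.

[8] Zheng, Y.S., and Federgruen, A., "Finding optimal (s, S) policies is about as simple as evaluating a single policy", *Operations Research* 39 (1991) 654–665.
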